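\documentclass[12pt,twoside]{report}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{geometry}

\title{A short proof of the finite-time stability criteria for measurable upper semicontinuous differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}[chapter]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\begin{document}
\maketitle

\begin{abstract}
Matusik, Nowakowski, Plaskacz and Rogowski gave Lyapunov criteria for weak global, weak local and strong local finite-time stability of a differential inclusion. The right-hand side is jointly measurable, upper semicontinuous in the state, of linear growth and has compact convex values. Their weak criteria admit continuous Lyapunov functions with absolutely continuous epigraphs and rest on a measurable viability theorem for tubes. We give a short direct proof of the three criteria, with the same assumptions and the same bound on the settling time. No viability theorem and no existence theorem for inclusions is quoted. Instead, we show that the least cost of a curve, penalized by its distance to the graph of the right-hand side, satisfies a linear Gronwall inequality.\\
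\textbf{Keywords:} finite-time stability, differential inclusions, Lyapunov function, viability, contingent derivative, penalization
\end{abstract}

\chapter{Introduction}

This paper concerns the finite-time stability of the origin for a differential inclusion $x'\in F(t,x)$. The map $F$ is $\mathcal L\times\mathcal B$-measurable, upper semicontinuous in $x$, of linear growth, and has nonempty compact convex values. Stability is called weak when some solution from each initial point arrives at the origin in finite time, and strong when all of them do. Matusik, Nowakowski, Plaskacz and Rogowski \cite{MNPR} derived weak stability from the inequality
\begin{equation*}
\inf_{v\in F(t,x)}D_\uparrow V(t,x)(1,v)\le -c(t)g(V(t,x)),
\end{equation*}
where $V$ is continuous and positive definite, and its epigraph is absolutely continuous in time. For a locally Lipschitz, positive definite $V$ they derived strong local stability from
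\begin{equation*}
\sup_{v\in F(t,x)}D_\downarrow V(t,x)(1,v)\le -c(t)g(V(t,x)).
\end{equation*}
Here $g$ is continuous and increasing, $g(0)=0$, $1/g$ is integrable near zero, and $c\ge0$ is locally integrable with $\int_{t_0}^\infty c>0$ for all $t_0$. The weak global result assumes in addition that $\int_0^\infty c=\infty$ and that $V$ is radially unbounded.

The weak results are the difficult ones, because a suitable solution has to be produced from an inequality that holds only at almost every time. In \cite{MNPR} this solution is supplied by Theorem 4.4 of Frankowska and Plaskacz \cite{FP}, which follows from the viability theory of \cite{FPR} and \cite{FP}. A nonlinear comparison lemma is then applied. In the local case the data must first be modified and extended to the whole space.

We replace this whole chain by one argument. Let $\varphi$ solve $\varphi'=-cg(\varphi)$, $\varphi(t_0)=V(t_0,x_0)$, and let $U=\max\{V-\varphi,0\}$. To an \emph{arbitrary} curve $\gamma$ that starts at $x_0$ and stays in a fixed ball we assign the cost
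\begin{equation*}
U(t,\gamma(t))+\int_{t_0}^t\Big[U(\tau,\gamma(\tau))+\operatorname{dist}\big((\gamma(\tau),\gamma'(\tau)),\operatorname{graph}F(\tau,\cdot)\big)\Big]d\tau .
\end{equation*}
Attaching one straight segment to nearly optimal curves shows that the least cost $m(t)$, cut off at a small level, satisfies $m(t)\le\int_{t_0}^t m$. Hence $m=0$, and a limit of minimizing curves is the required solution. The argument is short because the distance to the graph is Lipschitz continuous in position and velocity, however irregular $F$ is. Ordinary Lebesgue points therefore suffice to handle the measurable dependence on time. We need no Scorza-Dragoni theorem, no regularization of $F$, and no stepwise or maximality construction of approximate solutions. Beyond basic real analysis we quote only the measurable projection theorem, to see that the integrand is measurable.

At the end we return to the Hopfield network of \cite{MNPR}, for which the Lyapunov function $|x|^2$ turns out to be enough.

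The use of the scalar function $\varphi$ goes back to \cite{Haimo} and \cite{BB}, and its present form is taken from \cite{MNPR}. Strong finite-time stability of inclusions was studied in \cite{MP}, and a simple proof for Filippov systems is given in \cite{Mak}. Our proof of the strong criterion is the usual comparison argument. Our Proposition \ref{viab} is a viability statement of the kind known from \cite{Bothe92}, \cite{FPR} and \cite{FP}; the contribution lies in its proof. Another route to measurable viability, in \cite{CM}, approximates $F$ by Aumann integral means and invokes a theorem of Guseinov, Subbotin and Ushakov. The recent treatment of moving constraints for accretive evolutions in \cite{Bothe26} uses the Scorza-Dragoni property and a two-level approximation. Closest to our argument is the method of \cite{FPR} for right-hand sides that are Lipschitz in the state (see also \cite{BF}). There Gronwall's inequality is applied to the distance between the reachable set and the constraint. Our function $m$ is a substitute for that distance which needs no Lipschitz assumption. Obtaining solutions by minimizing an integral residual is also a known idea, see \cite{AP} and \cite{Ioffe}. Our final passage to the limit is the classical convergence theorem \cite[Section 1.4]{AC}, which we reprove in a few lines.

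\chapter{Finite-time stability of a differential inclusion by penalization}

In this chapter we fix the assumptions, prove a viability lemma, and deduce from it the weak criteria. The strong criterion comes last. Theorems \ref{global}, \ref{local} and \ref{strong} below are Theorems 2.6, 2.7 and 2.8 of \cite{MNPR}.

We write $B$ and $\bar B$ for the open and closed unit balls, and $a^+=\max\{a,0\}$. Let $\mathcal O\subset\mathbb R^n$ be an open neighborhood of the origin, possibly $\mathbb R^n$. A solution of
\begin{equation}\label{cauchy}
x'(t)\in F(t,x(t)),\qquad x(t_0)=x_0,
\end{equation}
is a locally absolutely continuous function for which the inclusion holds almost everywhere. The conditions on $F:[0,\infty)\times\mathcal O\multimap\mathbb R^n$ are
\begin{equation}\label{F}
\left\{
\begin{array}{l}
F\textup{ has nonempty compact convex values and is }\mathcal L\times\mathcal B\textup{-measurable},\\
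F(t,\cdot)\textup{ is upper semicontinuous for a.a. }t,\\
|v|\le\mu(t)(1+|x|)\textup{ for }v\in F(t,x),\textup{ with }\mu\textup{ locally integrable}.
\end{array}
\right.
\end{equation}
Here $\mathcal L\times\mathcal B$ is the product of the Lebesgue $\sigma$-algebra of $\mathbb R$ and the Borel $\sigma$-algebra of $\mathbb R^n$. In particular, $(t,x)\mapsto\operatorname{dist}(v,F(t,x))$ is $\mathcal L\times\mathcal B$-measurable for each $v$. The measurable projection theorem \cite[Theorem III.23]{CV} states that the projection onto $\mathbb R$ of a set from $\mathcal L\times\mathcal B$ belongs to $\mathcal L$.

For the weak criteria, the conditions on $V:[0,\infty)\times\mathcal O\to[0,\infty)$ are
\begin{equation}\label{V}
\left\{
\begin{array}{l}
V\textup{ is continuous},\\
P(t)=\{(x,w)\in\mathcal O\times\mathbb R:\ w\ge V(t,x)\}\textup{ is an absolutely continuous tube}.
\end{array}
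\right.
\end{equation}
The second line means that for each compact $C\subset\mathbb R^{n+1}$ there is a locally integrable $\mu_C\ge0$ such that $\operatorname{dist}(\xi,P(s))\le|\int_t^s\mu_C|$ for all $s,t\ge0$ and $\xi\in P(t)\cap C$. We use only the following consequence. For each compact interval $I\subset[0,\infty)$ and compact $K\subset\mathcal O$ there is an integrable $\lambda\ge0$ such that
\begin{equation}\label{move}
\begin{array}{c}
\textup{for all }t<s\textup{ in }I\textup{ and }y\in K\textup{ there is }z\in\mathcal O\textup{ with}\\[1mm]
\displaystyle |z-y|\le\int_t^s\lambda,\qquad V(s,z)\le V(t,y)+\int_t^s\lambda .
\end{array}
\end{equation}
To see this, take $C=K\times[0,\max_{I\times K}V]$, $\xi=(y,V(t,y))$ and $\lambda=\mu_C+1$.

The function $V$ is positive definite if $V(t,x)=0$ exactly when $x=0$. It is radially unbounded if $V(t,x)\ge p(|x|)$ for some (strictly) increasing $p:[0,\infty)\to[0,\infty)$ tending to infinity.

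The contingent epiderivative of $V$ in the direction $(1,v)$ is
\begin{equation*}
D_\uparrow V(t,y)(1,v)=\liminf_{h\to0^+,\ u\to v}\frac{V(t+h,y+hu)-V(t,y)}{h}.
\end{equation*}
The hypoderivative $D_\downarrow V(t,y)(1,v)$ is the corresponding upper limit. The usual definition also perturbs the time component $1$ of the direction, which gives the same value after rescaling $h$.

The functions $c,g:[0,\infty)\to[0,\infty)$ satisfy
\begin{equation}\label{cg}
\left\{
\begin{array}{l}
c\textup{ is locally integrable},\quad g\textup{ is continuous and increasing},\quad g(0)=0,\\
G(w)=\int_0^w\frac{dv}{g(v)}<\infty\textup{ for }w>0.
\end{array}
\right.
\end{equation}
The weak and the strong Lyapunov conditions are, respectively,
\begin{align}
\inf_{v\in F(t,x)}D_\uparrow V(t,x)(1,v)&\le-c(t)g(V(t,x)),\label{weak}\\
\sup_{v\in F(t,x)}D_\downarrow V(t,x)(1,v)&\le-c(t)g(V(t,x)).\label{str}
\end{align}
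Each is required for all $(t,x)\in D\times(\mathcal O\setminus\{0\})$, where $D\subset[0,\infty)$ has full measure.

The next proposition contains the main argument.

\begin{prop}[Viability Lemma]\label{viab}
Let $F$ satisfy (\ref{F}), and let $I=[t_0,T]$ with $0\le t_0<T<\infty$, $K=r\bar B\subset\mathcal O$ and $x_0\in K$. Let $U:I\times\mathcal O\to[0,\infty)$ be a continuous function such that
\begin{enumerate}[(a)]
\item $U(t_0,x_0)=0$, and $U>0$ on $I\times\partial K$;
\item (\ref{move}) holds with $U$ in place of $V$, for some integrable $\lambda\ge0$;
\item $\inf_{v\in F(t,y)}D_\uparrow U(t,y)(1,v)\le0$ for all $t$ outside a null set and all $y\in K$.
\end{enumerate}
Then (\ref{cauchy}) has a solution $x:I\to rB$ with $U(t,x(t))=0$ for all $t\in I$.
\end{prop}

\begin{prf}
For $(t,x,v)\in I\times K\times\mathbb R^n$ put
\begin{gather*}
d(t,x,v)=\inf\{|x-y|+|v-w|:\ y\in K,\ w\in F(t,y)\},\\
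L(t,x,v)=d(t,x,v)+U(t,x).
\end{gather*}
The function $d$ is $1$-Lipschitz in $x$ and in $v$, and it vanishes when $v\in F(t,x)$. It is measurable in $t$, since $\{t:d(t,x,v)<a\}$ is the projection of
\begin{equation*}
\{(t,y)\in I\times K:\ |x-y|+\operatorname{dist}(v,F(t,y))<a\}.
\end{equation*}
With $M=(1+r)\mu$ we have
\begin{equation}\label{dbound}
|v|-M(t)\le d(t,x,v)\le|v|+M(t).
\end{equation}

By (a) and compactness, there is $\eta>0$ such that $y+\eta\bar B\subset K$ whenever $(t,y)\in I\times K$ and $U(t,y)<\eta$. For absolutely continuous curves $\gamma:[t_0,t]\to K$ with $\gamma(t_0)=x_0$ define
\begin{equation*}
J_t(\gamma)=U(t,\gamma(t))+\int_{t_0}^tL(\tau,\gamma(\tau),\gamma'(\tau))\,d\tau,
\qquad m(t)=\min\Big\{\eta,\ \inf_\gamma J_t(\gamma)\Big\}.
\end{equation*}
Then $0\le m\le\eta$ and $m(t_0)=0$. Steps 1--3 show that $m$ vanishes identically.

\medskip
\emph{Step 1: attaching a segment.} Let $t<T$ and $m(t)<\eta$. Choose curves $\gamma_k$ such that $J_t(\gamma_k)\to m(t)$ and $\gamma_k(t)$ converges to some point $y\in K$. Then
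\begin{equation}\label{y}
U(t,y)\le m(t),\qquad\textup{and hence}\qquad y+\eta\bar B\subset K.
\end{equation}
Let $0<h\le T-t$ and $y+hu\in K$. Extend $\gamma_k$ affinely to $[t,t+h]$ so that it ends at $y+hu$. The extended curve stays in $K$, so its cost is at least $m(t+h)$. As $k\to\infty$, the integrands converge uniformly on $(t,t+h)$, and we get
\begin{equation}\label{key}
m(t+h)-m(t)\le U(t+h,y+hu)-U(t,y)+\int_t^{t+h}L(\tau,y+(\tau-t)u,u)\,d\tau .
\end{equation}

\emph{Step 2: $m$ is bounded by the integral of its derivative.} Put $\kappa=2\lambda+M+\max_{I\times K}U$. We claim that
\begin{equation*}
m(s)-m(t)\le\int_t^s\kappa\qquad\textup{for }t<s\textup{ in }I.
\end{equation*}
By subdividing $[t,s]$ we may assume that $\int_t^s\lambda\le\eta$. If $m(t)=\eta$, the claim is trivial. Otherwise take $y$ from Step 1 and $z$ from (b). By (\ref{y}) we have $z\in K$. Now (\ref{key}), with $h=s-t$ and $hu=z-y$, together with (\ref{dbound}) gives the claim.

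Thus $m(t)-\int_{t_0}^t\kappa$ is nonincreasing. By Lebesgue's theorem on monotone functions, $m'$ exists almost everywhere, is integrable, and
\begin{equation}\label{int}
m(t)\le\int_{t_0}^tm'(\tau)\,d\tau\qquad\textup{for }t\in I.
\end{equation}

\emph{Step 3: $m'\le m$ almost everywhere.} Almost every $t\in(t_0,T)$ is a Lebesgue point of $d(\cdot,y,v)$ for all $(y,v)$ in a countable dense subset of $K\times\mathbb R^n$. By the Lipschitz property, it is then a Lebesgue point for all $(y,v)$. Fix such a $t$ at which $m'(t)$ exists and (c) holds.

If $m(t)=\eta$, then $t$ is a maximum point of $m$, and $m'(t)=0$. Otherwise take $y$ from Step 1 and any $v\in F(t,y)$. Let $h\to0^+$ and $u\to v$. Then eventually $y+hu\in K$, and the integral in (\ref{key}) divided by $h$ tends to $L(t,y,v)=U(t,y)$. Therefore
\begin{equation*}
m'(t)\le D_\uparrow U(t,y)(1,v)+U(t,y).
\end{equation*}
Taking the infimum over $v\in F(t,y)$ and using (c) and (\ref{y}), we obtain $m'(t)\le m(t)$. By (\ref{int}), $0\le m(t)\le\int_{t_0}^tm$ on $I$, and Gronwall's inequality gives $m\equiv0$.

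\medskip
\emph{Step 4: passing to the limit.} Since $m(T)=0$, there are curves $\gamma_k$ with $J_T(\gamma_k)\le2^{-k}$. The functions $d_k(t)=d(t,\gamma_k(t),\gamma_k'(t))$ have an integrable sum, so $d_k\to0$ almost everywhere. By (\ref{dbound}), all $|\gamma_k'|$ are dominated by the integrable function $M+\sum_jd_j$. By the Arzel\`a--Ascoli theorem we may assume that $\gamma_k$ converges uniformly to an absolutely continuous $x:I\to K$ with $x(t_0)=x_0$. Then $\int_IU(t,x(t))\,dt=0$. Hence $U(t,x(t))=0$ on $I$, and $|x(t)|<r$ by (a).

For a.a.\ $t$, since $d_k(t)\to0$, there are $y_k\to x(t)$ and $w_k\in F(t,y_k)$ with $\gamma_k'(t)-w_k\to0$. So for each $q\in\mathbb Q^n$ and a.a.\ $t$,
\begin{equation*}
\langle q,x'(t)\rangle\le\limsup_{k\to\infty}\,\langle q,\gamma_k'(t)\rangle\le\max_{w\in F(t,x(t))}\langle q,w\rangle .
\end{equation*}
The first inequality holds because, by Fatou's lemma, it holds after integration over any subinterval of $I$. The second follows from the upper semicontinuity of $F(t,\cdot)$. As $\mathbb Q^n$ is countable and dense and $F(t,x(t))$ is compact and convex, we conclude that $x'(t)\in F(t,x(t))$ almost everywhere.
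\end{prf}

We now turn to the settling time. For an initial condition $(t_0,x_0)$ put
\begin{equation}\label{T}
T=T(t_0,x_0)=\inf\Big\{t>t_0:\ \int_{t_0}^tc(\tau)\,d\tau\ge G(V(t_0,x_0))\Big\}.
\end{equation}
Let $H$ be the inverse of $G$, extended by zero to the negative half-line. It is continuous and $H'=g\circ H$ away from $0$, so it is of class $C^1$ and this identity holds at $0$ as well. Hence
\begin{equation*}
\varphi(t)=H\Big(G(V(t_0,x_0))-\int_{t_0}^tc(\tau)\,d\tau\Big)
\end{equation*}
is locally absolutely continuous and nonincreasing, $\varphi(t_0)=V(t_0,x_0)$, and
\begin{equation}\label{phi}
\varphi'=-c\,g(\varphi)\ \textup{ a.e.},\qquad\varphi>0\ \textup{ on }[t_0,T),\qquad\varphi=0\ \textup{ on }[T,\infty).
\end{equation}
In each of the three theorems we shall find a radius $r$ such that
\begin{equation}\label{trap}
\left\{
\begin{array}{l}
T<\infty,\quad|x_0|<r,\quad r\bar B\subset\mathcal O,\\
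V(t,y)>V(t_0,x_0)\ \textup{ for }t\in[t_0,T],\ |y|=r.
\end{array}
\right.
\end{equation}

\begin{cor}\label{cor}
Assume (\ref{F}), (\ref{move}), (\ref{cg}), (\ref{weak}) and (\ref{trap}). Let $0\in F(t,0)$ for a.a.\ $t$, and let $V$ be continuous and positive definite. Then (\ref{cauchy}) has a solution $x:[t_0,\infty)\to rB$ with $x(t)=0$ for $t\ge T$.
\end{cor}

\begin{prf}
If $x_0=0$, take $x\equiv0$. Otherwise $T>t_0$, and we apply Proposition \ref{viab} to $U(t,y)=(V(t,y)-\varphi(t))^+$. Condition (a) follows from (\ref{trap}). Since $a^+-b^+\le(a-b)^+$, condition (b) holds with $\lambda+|\varphi'|$ in place of $\lambda$.

To check (c), let $t\in D\cap(t_0,T)$ be a time at which the equation in (\ref{phi}) holds. If $V(t,y)<\varphi(t)$, then $U$ vanishes near $(t,y)$. If $V(t,y)\ge\varphi(t)$, then $y\ne0$, and
\begin{align*}
\inf_{v\in F(t,y)}D_\uparrow U(t,y)(1,v)&\le\Big(\inf_{v\in F(t,y)}D_\uparrow V(t,y)(1,v)-\varphi'(t)\Big)^+\\
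&\le c(t)\big(g(\varphi(t))-g(V(t,y))\big)^+=0.
\end{align*}
We obtain a solution $x:[t_0,T]\to rB$ with $V(T,x(T))\le\varphi(T)=0$. Thus $x(T)=0$, and we continue $x$ by zero.
\end{prf}

\begin{thm}[Weak global finite-time stability]\label{global}
Let $\mathcal O=\mathbb R^n$ and assume (\ref{F}), (\ref{V}), (\ref{cg}) and (\ref{weak}). Let $0\in F(t,0)$ and $V(t,0)=0$ for $t\ge0$, let $V$ be radially unbounded, and let $\int_0^\infty c=\infty$.

Then for each $(t_0,x_0)$ the time $T(t_0,x_0)$ in (\ref{T}) is finite, and (\ref{cauchy}) has a solution on $[t_0,\infty)$ that vanishes for $t\ge T(t_0,x_0)$.
\end{thm}

\begin{prf}
The function $V$ is positive definite because $p(|x|)>0$ for $x\neq0$. The time $T$ is finite because $\int_{t_0}^\infty c=\infty$. Any $r>|x_0|$ with $p(r)>V(t_0,x_0)$ satisfies (\ref{trap}), so Corollary \ref{cor} applies.
\end{prf}

\begin{thm}[Weak local finite-time stability]\label{local}
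Assume (\ref{F}), (\ref{V}), (\ref{cg}) and (\ref{weak}). Let $V$ be positive definite, and let $0\in F(t,0)$ and $\int_t^\infty c>0$ for $t\ge0$.

Then to each $t_0\ge0$ and $\varepsilon>0$ corresponds a $\delta>0$ with the following property. If $|x_0|<\delta$, then $T(t_0,x_0)<\infty$ and (\ref{cauchy}) has a solution $x:[t_0,\infty)\to\varepsilon B$ that vanishes for $t\ge T(t_0,x_0)$.
\end{thm}

\begin{prf}
Fix $r\in(0,\varepsilon)$ with $r\bar B\subset\mathcal O$, and $T_0>t_0$ with $\int_{t_0}^{T_0}c>0$. Since $V(t_0,x_0)\to0$ as $x_0\to0$, there is $\delta\in(0,r)$ such that, for $|x_0|<\delta$,
\begin{equation*}
G(V(t_0,x_0))<\int_{t_0}^{T_0}c,\qquad V(t_0,x_0)<\min\{V(t,y):\ t\in[t_0,T_0],\ |y|=r\}.
\end{equation*}
Then $T\le T_0$ and (\ref{trap}) holds, so Corollary \ref{cor} applies.
\end{prf}

\begin{thm}[Strong local finite-time stability]\label{strong}
Assume (\ref{F}), (\ref{cg}) and (\ref{str}). Let $V$ be locally Lipschitz continuous and positive definite, and let $0\in F(t,0)$ and $\int_t^\infty c>0$ for $t\ge0$.

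Then to each $t_0\ge0$ and $\varepsilon>0$ corresponds a $\delta>0$ with the following property. If $|x_0|<\delta$, then $T(t_0,x_0)<\infty$, and every forward solution of (\ref{cauchy}) stays in $\varepsilon B$ and vanishes for $t\ge T(t_0,x_0)$.
\end{thm}

\begin{prf}
Choose $r$ and $\delta$ as in the preceding proof, so that (\ref{trap}) holds. For any solution $x$, the function $w(t)=V(t,x(t))$ is locally absolutely continuous. At almost every $t$ with $w(t)>\varphi(t)$ we have $x(t)\ne0$ and
\begin{equation*}
w'(t)\le D_\downarrow V(t,x(t))(1,x'(t))\le-c(t)g(w(t))\le\varphi'(t).
\end{equation*}
Hence $(w-\varphi)^+$ is nonincreasing. It vanishes at $t_0$, so $w\le\varphi$. By (\ref{trap}) the solution cannot meet the sphere $|y|=r$ during $[t_0,T]$, and by (\ref{phi}) it vanishes for $t\ge T$.
\end{prf}

\begin{rem}\
\begin{enumerate}
\item The local theorems of \cite{MNPR} assume that $\mathcal O$ and $V$ are bounded. This was not needed above. Moreover, the absolute continuity in (\ref{V}) was used only forward in time, through (\ref{move}).

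\item Every solution in Theorem \ref{strong} extends to $[t_0,\infty)$. Indeed, $|x'|\le(1+r)\mu$, so $x$ has a limit $x_1$ at a finite right endpoint $t_1$ of its domain, and $V(t_1,x_1)\le\varphi(t_1)$. If $t_1\ge T$, continue by zero. Otherwise $T(t_1,x_1)\le T$, and Corollary \ref{cor} applies at $(t_1,x_1)$, because a locally Lipschitz $V$ satisfies (\ref{move}) with $z=y$.
\end{enumerate}
\end{rem}

\chapter{An application to neural networks}

The Hopfield network studied in \cite[Chapter 3]{MNPR} has zero outer input and leads to the inclusion
\begin{equation}\label{nn}
x'\in-h(t,x)+A(t)\Sigma(t,x),\qquad\Sigma(t,x)=\prod_{i=1}^n\big[\sigma_i(t,x_i^-),\sigma_i(t,x_i^+)\big].
\end{equation}
Here $A(t)$ is the matrix of weights, and the components $\sigma_i(t,x_i)$ of the activation $\sigma(t,x)$ are nondecreasing in $x_i$ and may jump. Suppose that the right-hand side satisfies (\ref{F}) on $\mathcal O=\rho B$ and that the origin is an equilibrium. Following \cite{MNPR}, suppose also that there are functions $a,b\ge0$ and constants $\alpha\in(0,1)$, $\beta>0$ such that, for $t\ge0$ and $|x|<\rho$,
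\begin{gather*}
\langle x,h(t,x)\rangle\ge a(t)|x|^{2\alpha},\qquad\langle x,A(t)\sigma(t,x)\rangle\le b(t)|x|^2,\\
a(t)-b(t)\rho^{2(1-\alpha)}\ge\beta .
\end{gather*}

As observed in \cite{MNPR}, each vertex of the box $\Sigma(t,x)$ is a limit of values $\sigma(t,x_k)$ with $x_k\to x$. So $\langle x,A(t)f\rangle\le b(t)|x|^2$ holds at the vertices $f$, and by linearity on the whole box. Take $V(t,x)=|x|^2$. For every $v$ in the right-hand side of (\ref{nn}),
\begin{equation*}
D_\downarrow V(t,x)(1,v)=2\langle x,v\rangle\le2b(t)|x|^2-2a(t)|x|^{2\alpha}\le-2\beta V(t,x)^\alpha .
\end{equation*}
This is (\ref{str}) with $c\equiv2\beta$ and $g(w)=w^\alpha$. Condition (\ref{trap}) holds for every $r\in(|x_0|,\rho)$. By the proof of Theorem \ref{strong}, every solution of (\ref{nn}) with $|x_0|<\rho$ satisfies $|x(t)|\le|x_0|$ and vanishes for
\begin{equation*}
t\ge t_0+\frac{|x_0|^{2(1-\alpha)}}{2\beta(1-\alpha)}.
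\end{equation*}

\begin{thebibliography}{99}
\bibitem{AP} S. Amat, P. Pedregal: A variational approach to implicit ODEs and differential inclusions. ESAIM Control Optim. Calc. Var. 15 (2009), 139--148.

\bibitem{AC} J.-P. Aubin, A. Cellina: Differential Inclusions. Springer, Berlin, 1984.

\bibitem{BB} S. P. Bhat, D. S. Bernstein: Finite-time stability of continuous autonomous systems. SIAM J. Control Optim. 38 (2000), 751--766.

\bibitem{BF} B. Bonnet, H. Frankowska: Viability and exponentially stable trajectories for differential inclusions in Wasserstein spaces. arXiv:2209.03640 (2022).

\bibitem{Bothe92} D. Bothe: Multivalued differential equations on graphs. Nonlinear Anal. 18 (1992), 245--252.

\bibitem{Bothe26} D. Bothe: Existence and qualitative theory for nonlinear accretive evolutions with Carath\'eodory forcing. arXiv:2608.18338 (2026).

\bibitem{CM} O. C\^arj\u a, M. D. P. Monteiro Marques: Viability results for nonautonomous differential inclusions. J. Convex Anal. 7 (2000), 437--443.

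\bibitem{CV} C. Castaing, M. Valadier: Convex Analysis and Measurable Multifunctions. Lecture Notes in Math. 580, Springer, Berlin, 1977.

\bibitem{FP} H. Frankowska, S. Plaskacz: A measurable upper semicontinuous viability theorem for tubes. Nonlinear Anal. 26 (1996), 565--582.

\bibitem{FPR} H. Frankowska, S. Plaskacz, T. Rze\.zuchowski: Measurable viability theorems and the Hamilton--Jacobi--Bellman equation. J. Differential Equations 116 (1995), 265--305.

\bibitem{Haimo} V. T. Haimo: Finite time controllers. SIAM J. Control Optim. 24 (1986), 760--770.

\bibitem{Ioffe} A. Ioffe: Existence and relaxation theorems for unbounded differential inclusions. J. Convex Anal. 13 (2006), 353--362.

\bibitem{Mak} O. Makarenkov: A simple proof of the Lyapunov finite-time stability theorem. C. R. Math. Acad. Sci. Paris 355 (2017), 277--281.

\bibitem{MNPR} R. Matusik, A. Nowakowski, S. Plaskacz, A. Rogowski: Finite-time stability for differential inclusions with applications to neural networks. arXiv:1804.08440 (2018).

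\bibitem{MP} E. Moulay, W. Perruquetti: Finite time stability of differential inclusions. IMA J. Math. Control Inform. 22 (2005), 465--475.
\end{thebibliography}

\end{document}
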